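# Near Optimality of Finite Memory Q-Learning Uniformly in the Discount Factor and the Critical Rate of Filter Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast the filter of a POMDP must forget for finite memory Q-learning to be near optimal with one window length for all discount factors. Let $\ell_N$ bound the pathwise filter error of a window of length $N$, and let $H=1/(1-\beta)$. The known bound on the normalized loss of the learned policy has order $H\ell_N$. For nondegenerate observations, we remove the factor $H$ whenever $\sum_n\ell_n/\sqrt n<\infty$. For $\ell_n=n^{-s}$ with $s<1/2$, we find the worst-case loss up to a logarithm. A fixed small loss then requires a window of length $H^{1/(2s(1+s))+o(1)}$, so this exponent jumps from $2/3$ to $0$ at $s=1/2$. The transition occurs at $\ell_N\asymp\sqrt{\log N/N}$, exactly when the one-step prediction error of the window, in relative entropy, crosses $(\log N)/(2N)$. We also construct a single POMDP, with a filter stable at this rate, for which near optimality is not uniform in $\beta$.

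## 1. Introduction

A simple way to learn in a partially observed Markov decision process (POMDP) is to treat a window of recent observations and actions as the state and run Q-learning. Kara and Yüksel [13] proved that the iterates converge to the solution of a finite MDP, in which the filter is restarted from the invariant measure at the beginning of each window. Suppose that costs lie in $[0,1]$ and that $\ell_N$ bounds the resulting filter error. Their theorem bounds the loss of the learned policy, multiplied by $1-\beta$, by $2H\ell_N$, where $H=1/(1-\beta)$.

Thus any rate of filter stability suffices for a fixed $\beta$, but the guarantee calls for longer windows as the horizon grows. We ask whether this is necessary. *How fast must the filter forget for one window length to serve all discount factors?*

**On finite window learning.** Convergence in the memoryless case is due to [16]. Pathwise filter stability was used for window approximations in [12]. Sufficient conditions for it, and a Wasserstein refinement of the bound in [13], are given in [6]; the refined bound keeps the factor $H$. Finite sample guarantees appear in [11]. Under a contraction condition on the filter kernel, [5] uses discounted window policies for the average cost problem. When $\sum_n\ell_n<\infty$ and the observations are nondegenerate, a standard coupling bounds the span of the value function and removes $H$. Our concern is the nonsummable range, where we know of no earlier horizon-free bound and no lower bound.

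**On chains with infinite memory.** Markov approximations of uncontrolled chains are studied in [4, 7]. Square summable variations imply uniqueness of the stationary law [9], and majority rules produce nonuniqueness under slower decay [2, 3]. We borrow majority feedback from [3] and coupling in growing blocks from [10]. The phenomenon here is different, because filter stability in total variation controls the entire future of the true system. In our examples the long-lived phases exist only in the window model. That model reuses the same wrong prior at every step, and so counts a one-time effect repeatedly. The learned policy then pays to steer toward a phase that the true system cannot sustain.

**On model error and the horizon.** Bounding model error through the variance of the total cost is a known technique [1, 17]. We combine it with a controlled version of the dyadic variance estimate in [14, 15]. The observation that an inaccurate model may favor a shorter planning horizon is from [8].

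**Contributions.**

(i) In Section 3, we bound the loss for all $N$ and $\beta$ (Theorem 3.5). The bound is $O(\ell_N)$ uniformly in $\beta$ if $\sum_n\ell_n/\sqrt n<\infty$. For slower rates, training with horizon $\ell_N^{-2}$ gives near optimality at all longer horizons.

(ii) In Section 4, we prove matching lower bounds for polynomial rates (Theorem 4.4) and identify the critical rate with its sharp constant (Theorem 4.5).

(iii) In Theorem 4.6, we show that uniformity can fail within one fixed POMDP.

## 2. The Partially Observed Model and the Finite Window MDP

Let $\mathbb X$ be a Borel state space and let $\mathbb Y,\mathbb U$ be finite observation and action spaces. The model has transition kernel $\mathcal T$, channel $O$, prior $\mu$ and measurable cost $c:\mathbb X\times\mathbb U\to[0,1]$. During exploration, the actions are i.i.d. with full support. As in [13], we assume that the hidden chain is then positive Harris recurrent, with invariant measure $\pi^*$.

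A *history* is a feasible sequence $h=(\nu,y_0,u_0,\dots,y_t)$ with prior $\nu\in\{\mu,\pi^*\}$. Its filter $\psi(h)$ is the conditional law of $X_t$. Its *$n$-window* $I^n(h)$ consists of the last $n+1$ observations and the last $n$ actions. We use the convention $\|P-P'\|_{TV}=2\sup_E|P(E)-P'(E)|$.

**Assumption 2.1.**

(i) For some $\delta>0$, $\int O(y|x')\mathcal T(dx'|x,u)\ge\delta$ for all $x,u,y$.

(ii) There is a nonincreasing sequence $0<\ell_n\le2$, $n\ge 1$, with $\sum_n\ell_n/n<\infty$, such that every history with at least $n$ actions satisfies
$$\|\psi(h)-\psi(\pi^*,I^n(h))\|_{TV}\le\ell_n .$$

Part (i) holds if $O\ge\delta$. Part (ii) is the pathwise version of the stability term $L_t^n$ of [13], and it gives $L_t^n\le\ell_n$. We will use the following consequence.

**(F)** If $h,h'$ share their $j$-window, and the same function of the subsequent observations is used as the policy from both, then the two laws of the current and future states and observations differ by at most $\ell_j$ on every event.

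Fix $N\ge1$, and consider from now on histories with at least $N$ actions. The *true model* has the next-observation law $p(y|h,u)$ and the expected cost $c(h,u)$ computed from $\psi(h)$. The *window model* has the corresponding quantities $\hat p,\hat c$ computed from $\psi(\pi^*,I^N(h))$. With $\epsilon=\ell_N$,
$$p,\hat p\ge\delta,\qquad \|p-\hat p\|_{TV}\le\epsilon,\qquad |c-\hat c|\le\epsilon/2. \tag{2.1}$$
We also define the prediction error
$$D_N=\sup_{h,u}\mathrm{KL}\big(p(\cdot|h,u)\,\|\,\hat p(\cdot|h,u)\big)\le\epsilon^2/\delta .$$

By [13, Theorem 4.1], Q-learning on $N$-windows with the averaging learning rates $1/(1+\text{number of visits})$ converges almost surely to the optimal Q-function of the window model. Let $W$ be the value function of this model, and let $\gamma^N$ be any greedy policy for the limit. Write $J_\beta(h,\gamma)$ and $J^*_\beta(h)$ for the true discounted cost and its infimum, starting after $h$. We study
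$$R_N(\beta)=(1-\beta)\sup_h\big[J_\beta(h,\gamma^N)-J^*_\beta(h)\big]\le1 .$$
All our bounds hold for every choice of greedy policy.

## 3. Performance Loss in Terms of the Horizon and the Filter Stability Error

In this section and its appendices, $C$ denotes constants that depend only on $\delta$ and $(\ell_n)$. Put
$$\Lambda(x)=1+\sum_{1\le j\le x}\frac{\ell_j}{\sqrt j},\qquad \operatorname{sp}f=\sup f-\inf f.$$

### 3.1. Finite horizon spans and the variance of the cost

Consider an $n$-stage problem with weights $w_0,\dots,w_{n-1}\in[0,1]$. Let $Z_t=\sum_{i<t}w_ic(h_i,u_i)$, and let $V_t(h)$ be the optimal remaining cost at stage $t$, with $V_t=0$ for $t\ge n$. Define
$$S_n=\sup_w\operatorname{sp}V_0,\qquad \sigma_n=1+\sum_{k\ge0:\,2^k<n}2^{-k/2}S_{2^k}.$$
The sequence $S_n\le n$ is nondecreasing and subadditive, so $S_n\le2\sqrt n\,\sigma_n$. We write $\hat S_n,\hat\sigma_n$ for the same quantities in the window model.

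It suffices to consider deterministic policies. Under any such policy,
$$Z_t+V_t(h_t)=V_0(h_0)+A_t+M_t, \tag{3.1}$$
where $A_t$ is the sum of the nonnegative Bellman gaps of the first $t$ actions, and $M_t$ is a martingale with $M_0=0$. We call $r=EA_n$ the *regret*.

**Lemma 3.1.** *The following hold in the true model, and with $\hat\sigma_n$ in the window model.*

(a) *Every policy satisfies $\|M_n\|_2\le3\sqrt n\,\sigma_n+2r$.*

(b) *If $f$ is bounded and a policy minimizes $E[Z_n+f(h_n)]$, then $Z_n+f(h_n)$ has standard deviation at most $3\sqrt n\,\sigma_n+3\operatorname{sp}f$.*

**Lemma 3.2.** *Under Assumption 2.1, $\sigma_n\le C\Lambda(n)$ for all $n$.*

Both lemmas are proved in Appendix A.

### 3.2. Comparison of the two models

**Lemma 3.3.** *Let $1\le n\le\epsilon^{-2}$. Then $\hat\sigma_n\le C\Lambda(n)$. If a policy minimizes $E[Z_n+f(h_n)]$ in either model, its expected totals in the two models differ by at most*
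$$Cn\epsilon\big(\Lambda(n)+n^{-1/2}\operatorname{sp}f\big).$$

*Proof.* By (2.1), the likelihood ratio of the two $n$-step laws, in either direction, has variance at most $(1+\epsilon^2/\delta)^n-1\le Cn\epsilon^2$. Put $z_n=\sigma_n+\hat\sigma_n$. The Cauchy–Schwarz inequality and Lemma 3.1(b) bound the difference in question by
$$Cn\epsilon\big(z_n+n^{-1/2}\operatorname{sp}f\big).$$
Taking $f=0$ gives $\hat S_n\le S_n+Cn\epsilon z_n$. Hence, for powers of two $n\le\epsilon^{-2}$,
$$z_{2n}\le(1+C\sqrt n\,\epsilon)z_n+2S_n/\sqrt n .$$
The sum of $\sqrt n\,\epsilon$ over these $n$ is at most $4$. Therefore $z_n\le C\sigma_n$ for all $n\le\epsilon^{-2}$, and Lemma 3.2 completes the proof. ∎

The finite memory of the window model bounds its span independently of $\beta$.

**Lemma 3.4.** *If $\epsilon\le1$ and $H\ge2N$, then*
$$\operatorname{sp}W\le C\epsilon^{-1}\Lambda(\epsilon^{-2})\exp\big(ND_N+C(N\epsilon^2)^{2/3}\big).$$

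This lemma is proved in Appendix B.

### 3.3. The loss of the learned policy

**Theorem 3.5.** *Under Assumption 2.1, for all $N\ge1$ and $\beta\in(0,1)$,*
$$R_N(\beta)\le C\,\ell_N\,\Lambda(H\wedge\ell_N^{-2})\,\min\Big\{1+H\ell_N^2,\ \exp\big(ND_N+C(N\ell_N^2)^{2/3}\big)\Big\}.$$

*Proof.* We may assume $\epsilon\le1$. Take $n=\lfloor H\wedge\epsilon^{-2}\rfloor$, $w_t=\beta^t$ and $f=\beta^nW$. In the window model this problem has value $W$, and $\gamma^N$ is optimal for it. Let $\Delta$ be the bound of Lemma 3.3. In the true model, $E[Z_n+\beta^nW(h_n)]$ is then at most $W(h)+\Delta$ under $\gamma^N$, and at least $W(h)-\Delta$ under every policy.

Iterating these inequalities and using $1-\beta^n\ge n/(2H)$, we obtain
$$R_N(\beta)\le C\epsilon\big(\Lambda(n)+n^{-1/2}\operatorname{sp}W\big). \tag{3.2}$$
Since $\operatorname{sp}W\le\hat S_n+\beta^n\operatorname{sp}W$, we have $\operatorname{sp}W\le CH\Lambda(n)/\sqrt n$. This gives the first term of the minimum.

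If $H\ge\max\{2N,\epsilon^{-2}\}$, Lemma 3.4 and (3.2) give the second term. Otherwise $1+H\epsilon^2\le2+2N\epsilon^2$, and the second bound follows from the first. ∎

**Corollary 3.6.** *If also $\sum_n\ell_n/\sqrt n<\infty$, then $\sup_\beta R_N(\beta)\le C\ell_N$.*

*Proof.* The function $\Lambda$ is bounded, and $\sqrt N\ell_N\le\Lambda(N)$ by monotonicity. ∎

**Corollary 3.7.** *Under Assumption 2.1, let $\ell_N<1$, and let $\gamma'$ be learned with discount factor $\beta'=1-\ell_N^2$. For every $\beta\in[\beta',1)$,*
$$(1-\beta)\sup_h\big[J_\beta(h,\gamma')-J^*_\beta(h)\big]\le C\ell_N\Lambda(\ell_N^{-2}),$$
*and the right side tends to zero as $N\to\infty$.*

*Proof.* For a bounded sequence $a_t$, put $\bar a_t=(1-\beta')\sum_i\beta'^ia_{t+i}$. Then
$$(1-\beta)\sum_t\beta^ta_t=\frac{1-\beta}{1-\beta'}\Big(\bar a_0+(\beta-\beta')\sum_{t\ge1}\beta^{t-1}\bar a_t\Big),$$
which is a convex combination of the $\bar a_t$. Applying this to expected stage costs bounds the loss by $R_N(\beta')+(1-\beta')\operatorname{sp}J^*_{\beta'}$. Theorem 3.5 handles the first term. For the second, use $\operatorname{sp}J^*_{\beta'}\le S_m/(1-\beta'^m)$ with $m=\lfloor\ell_N^{-2}\rfloor$, and Lemma 3.2. Finally, $\Lambda(x)=o(\sqrt x)$. ∎

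## 4. Lower Bounds and the Critical Rate of Filter Stability

Let $\mathcal C(\ell)$ be the class of POMDPs, with their exploration laws, that satisfy Assumption 2.1 with $\delta=1/4$ and the sequence $\ell$.

### 4.1. Window models with spurious phases

For $z\in\{\pm1\}^n$, let $z^\pm$ be obtained by dropping the oldest sign and appending $\pm1$. For functions $g,b$ on this cube, put
$$\nabla g(z)=\frac{g(z^+)-g(z^-)}2,\qquad P_bg(z)=\frac{g(z^+)+g(z^-)}2+b(z)\nabla g(z).$$
Thus $P_b$ is the Markov kernel that appends a sign with mean $b(z)$.

**Definition 4.1.** We call $(g,b)$ a *$(T,\eta,\kappa)$-pair* if
$$|g|\le1,\qquad |b|\le\eta,\qquad |P_bg-g|\le2/T,\qquad |\nabla g|\le1/(\kappa\sqrt n),$$
and the set $\Gamma=\{|\nabla g|\ge\kappa/\sqrt n\}$ has uniform measure at least $\kappa$.

**Lemma 4.2.** (a) *For all $n$ and $\eta>0$ there is an $(n,\eta,1/5)$-pair.*

(b) *For every integer $\rho\ge14$ there is $\kappa>0$ such that a $(T,\eta,\kappa)$-pair exists whenever $T$ is an integer and*
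$$\rho/\sqrt n\le\eta\le1/2,\qquad n/\kappa\le T\le\kappa n\exp\big((1-7/\rho)n\eta^2/2\big).$$

**Proposition 4.3.** *Suppose that a $(T,\eta,\kappa)$-pair exists on $\{\pm1\}^n$, where $n\le N$, $T\le H$, $\beta\ge1/2$ and $0<\eta\le\ell_{3N}/600$. Let $0<\zeta\le1$ and $\bar\eta=(1+\zeta)\eta$. Then some finite POMDP in $\mathcal C(\ell)$, with two observations and three actions, satisfies*
$$R_N(\beta)\ge c_0\min\Big\{1,\frac{\ell_{2n}T\eta}{\sqrt n}\Big\},\qquad D_N\le\frac{\bar\eta^2}{2(1-4\bar\eta^2)},$$
*where $c_0>0$ depends only on $\kappa$ and $\zeta$.*

These are proved in Appendices C and D.

### 4.2. Polynomial rates

**Theorem 4.4.** *Let $\ell_n=n^{-s}$ and $\mathcal R_N(\beta)=\sup_{\mathcal C(\ell)}R_N(\beta)$. For $N\ge N_0(s)$ and all $\beta\ge1/2$, the following hold with constants depending only on $s$.*

(i) *If $s>1/2$, then $\mathcal R_N(\beta)\asymp N^{-s}$.*

(ii) *If $0<s<1/2$, then $\Phi/\log N\lesssim\mathcal R_N(\beta)\lesssim\Phi$, where*
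$$\Phi=\min\big\{1,\ N^{-s}H^{1/2-s}+HN^{-2s(1+s)}\big\}.$$
*Moreover, $\mathcal R_N(\beta)\gtrsim1$ if $H\ge N^{2s(1+s)}\log N$.*

*Proof.* The upper bounds follow from Theorem 3.5. For the lower bounds, apply Proposition 4.3 with $\zeta=1$ and $\eta=\ell_{3N}/600$. Lemma 4.2(a) with $n=T=1$ gives (i).

For (ii), take $\rho=14$, the corresponding $\kappa$, and $n_*=\lceil8\eta^{-2}\log N\rceil$. For large $N$ we have $\lceil n_*/\kappa\rceil\le N$.

If $H<\lceil n_*/\kappa\rceil$, Lemma 4.2(a) with $n=T=\lfloor H\rfloor$ gives a loss of order at least $\min\{1,N^{-s}H^{1/2-s}\}$. The ratio of the second summand in $\Phi$ to the first is $(HN^{-2s})^{1/2+s}\lesssim\log N$.

Otherwise the second summand dominates. Lemma 4.2(b) applies with $n=n_*$ and $T=\lfloor H\wedge N^2\rfloor$. It gives a loss of order at least
$$\min\big\{1,\ TN^{-2s(1+s)}(\log N)^{-1/2-s}\big\}.$$
This equals $1$ when $T=N^2$, so both remaining claims follow. ∎

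For $s<1/2$, a fixed small loss therefore requires a window of length $H^{1/(2s(1+s))+o(1)}$ in the worst case, and this length suffices. The bound $2H\ell_N$ calls for a window of order $H^{1/s}$.

### 4.3. The critical rate

In this subsection, fix $a\ge5000$ and let $\ell_n=\min\{2,\,a\sqrt{\log(en)/n}\}$.

**Theorem 4.5.** *Fix $0<d\le1$. Let $\mathcal R_N^d$ be the supremum of $R_N(\beta)$ over all $\beta$ and all POMDPs in $\mathcal C(\ell)$ with $D_N\le d\log N/N$. Then*
$$\mathcal R_N^d=N^{d-1/2+o(1)}\quad\text{if } d\le\tfrac12,\qquad\qquad \liminf_{N\to\infty}\mathcal R_N^d>0\quad\text{if } d>\tfrac12 .$$

*Proof.* The upper bound follows from the second term in Theorem 3.5. For the lower bound, fix $\rho\ge14$ and take $n=N$, $\zeta=1/\rho$ and
$$N\eta^2/2=(1-3/\rho)\,d\log N .$$
Put $d'=(1-7/\rho)(1-3/\rho)d$ and $T=H=\lfloor\kappa N^{1+d'}\rfloor$. Lemma 4.2(b) and Proposition 4.3 apply for large $N$. The constraint on $D_N$ holds because $(1+1/\rho)^2(1-3/\rho)<1$. The loss is at least a constant multiple of $\min\{1,N^{d'-1/2}\}$. Since $d'\to d$ as $\rho\to\infty$, both claims follow. ∎

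The examples so far depend on $N$. They can be combined into one.

**Theorem 4.6.** *There is a POMDP with a countable state space that satisfies Assumption 2.1 with this sequence $\ell$ and $\delta=1/8$, and for which*
$$\limsup_{N\to\infty}\ \sup_\beta R_N(\beta)>0 .$$

This is proved in Appendix E. For the same POMDP, $R_N(\beta)=O(\ell_N)$ at every fixed $\beta$.

## 5. Concluding Remarks

Any rate of filter stability makes finite memory Q-learning near optimal at a fixed discount factor, whereas uniformity in the discount factor has the critical rate $\sqrt{\log N/N}$. At this rate, the window model can amplify its one-step error by a factor of about $e^{ND_N}$. Corollary 3.7 avoids the amplification by limiting the training horizon.

The upper bounds use pathwise stability and nondegenerate observations, and we have not extended them to stability in expectation. The lower bounds apply to that weaker notion as well. All results concern the limit of the iterations and give no sample complexity bound.

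## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Suppose that an adapted process $\Delta_t$ stays in a fixed interval of length $B$ and has conditional drift at least $-a_t$, where $a_t\ge0$. Then its martingale part has second moment at most
$$B^2+2B\,E\sum_ta_t. \tag{A.1}$$
To see this, translate the interval to $[0,B]$ and sum the inequalities
$$\operatorname{Var}(\Delta_{t+1}|\mathcal F_t)\le E[\Delta_{t+1}^2|\mathcal F_t]-\Delta_t^2+2Ba_t .$$

(a) Add zero weights up to the least power of two $n'\ge n$. For each power of two $m\le n'$, cut time into blocks of length $m$ and apply (3.1) to each block's own optimization problem. Let $A^{(m)}$ and $M^{(m)}$ be the totals over all blocks. Then $M^{(1)}=0$ and $M^{(n')}=M_n$.

The value $V_0(h_0)$ is at most the sum of the suprema of the block values. Also, $EA^{(m)}$ equals $EZ_n$ minus the sum of the expected block values. Hence
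$$EA^{(m)}\le r+(n'/m)S_m .$$

Consider a block of length $2m$. On its second half, the value functions at the two levels agree. On its first half, including the endpoint, their difference lies between the infimum and supremum of the second half's initial value. The drift of this difference is the Bellman gap at level $2m$ minus the gap at level $m$. By (A.1) and the orthogonality of martingale increments,
$$\|M^{(2m)}-M^{(m)}\|_2^2\le4\frac{n'}mS_m^2+2S_mr\le\Big(2\sqrt{\tfrac{n'}m}\,S_m+\tfrac r2\sqrt{\tfrac m{n'}}\Big)^2 .$$
Summing the square roots over powers of two $m<n$ proves (a).

(b) The policy has regret at most $\operatorname{sp}f$. Let $V_t^f$ be the value with terminal cost $f$. Under this policy, $(V_t-V_t^f)(h_t)$ has nonnegative drift and stays in an interval of length $\operatorname{sp}f$. By (A.1), its martingale part has norm at most $\operatorname{sp}f$. The centered total cost is the martingale part of $V_t^f(h_t)$, so (a) gives the claim. ∎

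*Proof of Lemma 3.2.* Fix $j_0$ with $\ell_{j_0}\le1/10$. Put $S=S_n$, and choose weights and two histories whose initial values differ by at least $S-1$. Define
$$d_j=\inf\{S-V_{j+1}(h)+V_{j+1}(h'):\ I^j(h)=I^j(h')\}.$$
Then $d_j\ge0$, and $d_j=S$ for $j\ge n$.

From both chosen histories, run the policy that is optimal for the one with smaller value. The first $j_0+1$ observations can be coupled to agree with probability at least $\delta^{j_0+1}$. Thus
$$S-1\le j_0+1+S-\delta^{j_0+1}d_{j_0},$$
and so $d_{j_0}\le C$.

Next let $h,h'$ share their $j$-window at stage $j+1$, where $j\ge j_0$. From both, run the policy optimal for $h'$ for $j$ steps. By (F), the expected costs differ by at most $j\ell_j$, and the observations can be coupled to agree with probability at least $1-\ell_j$. Therefore
$$(1-\ell_j)d_{2j}\le d_j+j\ell_j .$$
Iterate over $j=j_02^i<n$. The product of the factors $(1-\ell_j)^{-1}$ is bounded because $\sum_j\ell_j/j<\infty$. By monotonicity, $S_n\le C(1+\sum_{j\le n}\ell_j)$. Inserting this into the definition of $\sigma_n$ and exchanging the sums proves the lemma. ∎

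## Appendix B. Proof of Lemma 3.4

Put $x=N\epsilon^2$ and $m=\lfloor\epsilon^{-2}\rfloor$. Subadditivity and Lemma 3.3 give $\hat S_j\le Cj\epsilon\Lambda(m)$ for $j\ge m$. Hence $\hat\sigma_n\le C\Lambda(m)(1+\sqrt n\,\epsilon)$ for all $n$. Monotonicity gives $\sum_{j\le n}\ell_j\le(1+n/m)\sqrt m\,\Lambda(m)$. Thus, for $n\le N$,
$$\max\Big\{1,\ \hat S_n,\ \sqrt n\,\hat\sigma_n,\ n\epsilon+\sum_{j\le n}\ell_j\Big\}\le K:=C\Lambda(m)(1+x)/\epsilon .$$

Let $F=W-\min W$ and $G=\max W-W$. We will append a common word to a maximizer and a minimizer of $W$, keeping $G$ and $F$ small, until their windows coincide. Write $hv$ for the extension of $h$ by a word $v$ of action–observation pairs.

**Claim.** *Let $n\le N$ and $\lambda=\exp(nD_N+C(1+\sqrt n\,\epsilon))$. If $h,h'$ share their $j_0$-window and $L=F(h')+K$, then some word $v$ of length $n$ satisfies*
$$F(h'v)\le\lambda L,\qquad G(hv)\le\lambda G(h)+\lambda^2L .$$

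*Proof.* From both histories, use the actions that $\gamma^N$ prescribes along the continuation of $h'$. Let $P,P'$ be the true laws of the next $n$ observations from $h,h'$. Let $\hat P,\hat P'$ be their laws in the window model.

Under $P$, the increments of $\log(dP/d\hat P)$ are bounded by $\epsilon/\delta$ and have conditional means at most $D_N$. Put $\lambda_0=\exp(nD_N+10\sqrt n\,\epsilon/\delta)$. Chebyshev's inequality gives $P(E)\le0.01+\lambda_0\hat P(E)$ for every event $E$, and likewise for the primed laws.

Call $E$ *small* if $\hat P(E)$ or $\hat P'(E)$ is at most $1/(10\lambda_0)$. By (F), a small event has $P(E)\le0.21$. It therefore suffices to prove the two inequalities outside three small events.

Let $V_t$ be the $n$-stage values of the window model with weights $\beta^t$, and put $a_t=\sup V_t$. Since $V_0+\beta^n\min W\le W\le V_0+\beta^n\max W$,
$$a_0-K\le(1-\beta^n)\min W\le(1-\beta^n)\max W\le a_0. \tag{B.1}$$
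Let $Z_t,Z_t'$ be the accumulated window costs from $h,h'$. Let $r$ be the $n$-stage regret of $\gamma^N$ from $h'$ in the window model.

*First event.* The identity $W(h')=\hat E'[Z_n'+\beta^nW(h_n')]$ and (B.1) give
$$r+\beta^n\hat E'F(h_n')\le L .$$
As $\beta^n\ge1/2$, the event $\{F(h'_n)>20\lambda_0L\}$ is small.

*Second event.* By (3.1), $Z_t'+a_t-a_0\le K+A_t+M_t$. By (F) and (2.1), $|Z_t-Z'_t|\le K$ on every word. Doob's inequality and Lemma 3.1(a) then give
$$\hat E'\max_{t\le n}(Z_t+a_t-a_0)\le CL .$$
The maximum is nonnegative. So the event $E_2$ that it exceeds $\vartheta:=10C\lambda_0L$ is small.

*Third event.* From $h$, follow the same actions until $Z_t+a_t-a_0$ first exceeds $\vartheta$, and then switch to the policy optimal for $V_t$. Since $a_{t+1}\le a_t+K$, this policy has expected $n$-stage cost at most $a_0+\vartheta+2K$ in the window model. The inequality $W(h)\le E[Z_n+\beta^nW(h_n)]$ and (B.1) show that, under it,
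$$\beta^nEG(h_n)\le G(h)+\vartheta+3K .$$
No switch occurs outside $E_2$, so the same bound holds for $\beta^n\hat E[G(h_n);E_2^c]$. Hence
$$E_2^c\cap\{G(h_n)>20\lambda_0(G(h)+\vartheta+3K)\}$$
is small. This proves the claim. ∎

Now start with $G(h)=F(h')=0$. For $u=\gamma^N(h')$ and any $y$, the Bellman equation and $0\le W\le H$ give
$$F(h'uy)\le\frac{F(h')+1}{\beta\delta},\qquad G(huy)\le\frac{G(h)+1}{\beta\delta}.$$
After $j_0+1$ such steps, the histories share their $j_0$-window and both quantities are at most $C$.

Apply the claim $k=\lceil x^{1/3}\rceil$ times with $n=\lceil N/k\rceil$. The final histories $h,h'$ share their $N$-window, so
$$\operatorname{sp}W=G(h)+F(h')\le CK(2\lambda)^{k+1}.$$
Since $(k+1)n\le N+N/k+k+1$, $D_N\le\epsilon^2/\delta$ and $\sqrt n\,\epsilon\le1+x^{1/3}$, we have
$$(k+1)\log(2\lambda)\le ND_N+C(1+x^{2/3}).$$
The factor $1+x$ in $K$ is absorbed into the exponential. ∎

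## Appendix C. Proof of Lemma 4.2

Let $\Sigma(z)$ be the sum of the signs of $z$. In both parts we take $g=T^{-1}\sum_{t<T}P_b^tf$ with $|f|\le1$. Then $|g|\le1$ and $|P_bg-g|\le2/T$.

(a) Take $T=n$, $b=0$, $\alpha=n^{-1/2}$ and $f=\sin(\alpha\Sigma)$. If $s_j$ is the sum of the newest $j$ signs, then
$$\nabla g=\frac{\sin\alpha}n\sum_{t<n}(\cos\alpha)^t\cos(\alpha s_{n-t-1}).$$
This is bounded by $\alpha$, and its uniform mean is $\sin\alpha\,(\cos\alpha)^{n-1}\ge0.4\alpha$. So it is at least $\alpha/5$ on at least a fifth of the cube.

(b) Let $b$ be $\rho\Sigma/n$ truncated to $[-\eta,\eta]$, and let $f$ be $\Sigma/\sqrt n$ truncated to $[-1,1]$.

*Upper bound on $\nabla g$.* Along a common continuation of $z^+$ and $z^-$, the sums differ by $2$ for $n$ steps, after which the states coincide. The laws of the continuations have relative entropy at most $3\rho^2/n$. Pinsker's inequality gives
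$$|\nabla g|\le(2+3\rho)/\sqrt n. \tag{C.1}$$

*Persistence of the positive phase.* Start the chain from the law $\nu$ of independent signs with mean $\rho/\sqrt n$. Let $M_t$, $t\ge-n$, be the martingale of conditionally centered signs, including the initial ones. Put
$$m_j=\min\{2^j\sqrt n,\ n\eta/\rho\}\quad(j\ge0),\qquad m_{-1}=m_0=\sqrt n .$$
We show that $\Sigma(z_t)\ge m_{\lfloor t/n\rfloor}$ for all $0\le t<T$ with probability at least $3/4$.

Suppose that the first failure occurs at $t\in[jn,(j+1)n)$, and put $m=m_{j-1}$. The last $n$ signs all had conditional mean at least $\rho m/n$, and $m_j\le2m$. Hence $M_t-M_{t-n}<-(\rho-2)m$.

Split the possible values of $t-n$ into at most $\rho^2$ intervals of diameter at most $n/\rho^2$. If $i$ is the left endpoint of the relevant interval, then $M_{t-n}-M_i>m$ or $M_t-M_i<-(\rho-3)m$. By the maximal Azuma–Hoeffding inequality, a first failure in block $j$ has probability at most
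$$2\rho^2\exp\big(-(1-7/\rho)\rho^2m^2/(2n)\big).$$
The sum over blocks is at most $4\rho^2\big(\kappa+\sum_{i\ge0}e^{-\rho^24^i/4}\big)$. This is at most $1/4$ for small $\kappa$.

It follows that $\int g\,d\nu\ge1/2$. From now on, norms refer to the uniform law. The density of $\nu$ has second moment at most $e^{\rho^2}$, so $\|g\|_2\ge e^{-\rho^2/2}/2$.

*Lower bound on $\nabla g$.* Now let all signs $y_t$ be independent and fair. Since $g$ is odd, $\|g(z_n)-g(z_0)\|_2=\sqrt2\|g\|_2$. Moreover,
$$g(z_{t+1})-g(z_t)=(y_{t+1}-b(z_t))\nabla g(z_t)+(P_bg-g)(z_t).$$
Sum over $t<n$ and use $\|b\|_4\le2\rho/\sqrt n$ to get
$$\sqrt2\|g\|_2\le(1+2\rho)\sqrt n\,\|\nabla g\|_4+2\kappa .$$
For small $\kappa$, this bounds $\sqrt n\|\nabla g\|_4$ below by a positive constant depending only on $\rho$. Together with (C.1), this gives the required measure of $\Gamma$ after decreasing $\kappa$. ∎

## Appendix D. Proof of Proposition 4.3

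**Parameters.** Put $q=\ell_{3N}/72$, $q'=\ell_{2n}/8$, and
$$B=\min\Big\{\frac{q'T}{12},\frac{\kappa\sqrt n}{10\eta}\Big\},\qquad \theta=\frac{\zeta\kappa B\eta}{2\sqrt n},\qquad \chi=\frac{q'}4+B(g-\beta P_bg).$$
Since $|g-\beta P_bg|\le3/T$, we have $0\le\chi\le q'/2$.

The observations are signs, and $z_t$ denotes the last $n$ of them. The actions $0,1,2$ have prices $0,\theta,1/2$ and exploration probabilities $1/10,1/10,4/5$. Define target means by
$$\tilde b(z,0)=b(z)+\frac{\theta}{\beta B\nabla g(z)},\qquad \tilde b(z,1)=b(z)-\frac{\theta}{\beta B\nabla g(z)}\qquad(z\in\Gamma),$$
and $\tilde b(z,u)=b(z)$ in all other cases. Then $|\tilde b|\le\bar\eta$.

**The observed process.** Let $\omega_{t+1}-\omega_t$ be $+1$ if $u_t=2$ and $-1$ otherwise. Call $t$ a *firing time* if
$$\omega_{t-N}>\omega_j\qquad\text{for all } j\in[t-2N,t]\setminus\{t-N\}.$$
Distinct firing times are more than $N$ apart. Call the $N$-window $I_t$ *open* if these inequalities hold for $j>t-N$, and *closed* otherwise.

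Let $\phi$ be a function of open windows and actions with $|\phi|\le2\bar\eta\le q/2$, to be chosen below. We will realize the following process. Given the observed past, $y_{t+1}$ has mean $\phi(I_t,u_t)$ at firing times and mean zero otherwise. The expected cost is the price of $u_t$ plus $\chi(z_t)$.

**The hidden state.** Take two independent i.i.d. bit sequences $\xi,\xi'$. Choose their parameters so that the events
$$\mathcal A_t=\{\xi_i=1\text{ for some }i\in(t-3N,t-2N]\},\qquad \mathcal A'_t=\{\xi'_i=1\text{ for some }i\in(t-2n,t-n]\}$$
have probabilities $q$ and $q'$. The state $X_t$ stores the last $3N$ bits of $\xi$, the last $2n$ bits of $\xi'$, and the record $(y_i,u_i,\dots,y_t)$. Here $i$ is the time of the oldest stored nonzero bit, or $i=t$ if there is none. The channel reveals $y_t$.

On $\mathcal A_t$, the record determines $I_t$ and whether $t$ is a firing time. If $\mathcal A_t$ holds and $t$ is a firing time, let $y_{t+1}$ have mean $\phi(I_t,u_t)/q$. Otherwise let it be fair. The cost is the price plus $1_{\mathcal A'_t}\chi(z_t)/q'$, which lies in $[0,1]$.

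This is a finite POMDP with $\delta=1/4$. Under any actions, $3N$ steps of zero bits ending with the observation $+1$ lead to one fixed state. This gives positive Harris recurrence. We take $\mu=\pi^*$.

**Filter stability.** Condition first on an infinite observed past. Different firing times consult disjoint groups of bits. Under the posterior these groups remain independent, each reweighted by one likelihood factor in $[1/2,3/2]$. All other bits keep their prior law. In particular, $\mathcal A_t$ has conditional probability $q$ at a firing time, and $\mathcal A'_t$ always has conditional probability $q'$. The observed process is therefore the one described above.

Each bit of $\xi$ is nonzero with prior probability at most $2q/N$, and with posterior probability at most $6q/N$. So some stored bit of $\xi$ is nonzero with probability at most $18q$. The corresponding bound for $\xi'$ is $2q'$.

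Consider the total variation distance between the filters of two pasts that share their $j$-window.

- It is always at most $36q+4q'$, since $y_t$ determines the state when all stored bits vanish.
- It is at most $36q$ if $j\ge2n$, since the conditional laws agree when the stored bits of $\xi$ vanish.
- It is zero if $j\ge3N$, since only firing times after $t-N$ consult currently stored bits.

In each case the distance is at most $\ell_j$. Filters of finite histories from $\pi^*$ are mixtures of these filters, so the POMDP belongs to $\mathcal C(\ell)$.

**The window model.** Let $\lambda_\phi(I)$ be the conditional probability, under stationary exploration, that $t$ is a firing time given the open window $I_t=I$. The inequalities for $j<t-N$ hold with probability at least $4/5-1/5=3/5$, independently of the actions in the window. At most one observation in the window follows a firing time. Hence
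$$\lambda_\phi(I)\ge\frac35\cdot\frac{1-2\bar\eta}{1+2\bar\eta}\ge\frac12 .$$
The stationary law is continuous in $\phi$. By Brouwer's theorem, the map $\phi\mapsto\tilde b/\lambda_\phi$ has a fixed point in the cube $\{|\phi|\le2\bar\eta\}$. We choose it.

In the window model, the next sign now has mean $\hat b=\tilde b$ on open windows and $\hat b=0$ on closed ones. The true mean lies between $0$ and $2\hat b$, so it is within $\bar\eta$ of $\hat b$. Taylor's formula gives the bound on $D_N$.

**The learned policy.** Put $W^0=q'H/4+Bg(z)$. Its Bellman residual in the window model is
$$\hat c+\beta\hat EW^0-W^0=\text{price}(u)+\beta B(\hat b-b)\nabla g. \tag{D.1}$$
On open windows this equals $\theta1_\Gamma$, $\theta1_{\Gamma^c}$ and $1/2$ for $u=0,1,2$, respectively. On closed windows it is at least $\text{price}(u)-1/10$.

Call a window *clean* if it contains no action $2$. Clean windows are open. Start from a clean window at time $0$. If $I_s$ is closed, then $s-N$ is the left endpoint of an interval of action times, ending before $s$, in which at least half the actions are $2$. Selecting these intervals greedily from the left gives disjoint intervals that cover all the left endpoints. So the number of closed windows up to any time is at most twice the number of earlier actions $2$.

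By summation by parts, the discounted sum of the residuals is at least
$$\Big(\frac12-\frac2{10}\Big)\sum_t\beta^t1_{\{u_t=2\}}\ge0 .$$
The policy that plays $1$ on $\Gamma$ and $0$ elsewhere keeps the window clean and has zero residuals. Every other first action gives a strictly positive sum. Hence this policy is the unique greedy policy on clean windows.

**The true loss.** Play action $0$ for $2N+1$ steps, and then use $\gamma^N$. From then on there are no firing times, and each $z_t$ is uniform. The same holds if action $0$ is played forever. The expected normalized costs of these two continuations differ by $\theta\,2^{-n}|\Gamma|\ge\theta\kappa$. This is the stated bound. ∎

## Appendix E. Proof of Theorem 4.6

We combine the constructions of Appendix D at rapidly increasing even lengths $N_k$. For $N=N_k$, take
$$n=N/2,\quad \rho=14,\quad \zeta=1,\quad \eta=4\sqrt{\log N/N},\quad T=H=N^2,$$
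with $q_k=\ell_{3N}/72$ and $q'=q_k/2$. For large $N$, Lemma 4.2(b) applies, $\eta\le\ell_{3N}/600$, and $\theta=\kappa^2/20$ does not depend on $k$. We require $N_1$ to be large, $N_{k+1}\ge4N_k$ and $q_{k+1}\le q_k/2$.

**The model.** Observations are pairs of signs $(y^1,y^2)$, and $y^2$ is always a fresh fair sign. Say that $t$ has *scale $k$* if $k$ is the least index for which $t$ is a firing time with length $N_k$. At such a time, $y^1_{t+1}$ has mean $\phi_k(I_t^{N_k},u_t)$, and a cost $\chi_k(I_t^{N_k})\in[0,q_k/2]$ is added to the price. At all other times, $y^1_{t+1}$ is fair and only the price is paid.

Realize this as before, with one independent sequence $\xi$ for each scale and no sequence $\xi'$. On its event $\mathcal A_t$, scale $k$ uses the mean $\phi_k/q_k$ and the cost $\chi_k/q_k$. The record then determines whether $t$ has scale $k$.

Since $\sum_kq_k<\infty$, only finitely many stored bits are nonzero, and the state space is countable. From every state, all stored bits vanish at each sufficiently late time with probability at least $\prod_k(1-q_k)^3>0$. This gives positive Harris recurrence.

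The posterior factorizes as before. For $3N_{k-1}\le j<3N_k$, where $N_0=0$, the filter error is at most $36\sum_{i\ge k}q_i\le\ell_j$. So Assumption 2.1 holds.

**Choice of scale $k$.** Suppose that the smaller scales are fixed, and omit the larger ones for now. Put $\tilde y_{t+1}=y^2_{t+1}$ if $t$ has scale less than $k$, and $\tilde y_{t+1}=y^1_{t+1}$ otherwise. Let $z_t$ consist of the last $n$ values of $\tilde y$. This is a function of the $N_k$-window. Declare a window closed also when the current time has scale less than $k$.

For each $j\le k$, at most two likelihood factors of scale $j$ in the window are not determined by the window itself. Thus, for open windows,
$$\lambda_\phi(I)\ge\frac35\prod_{j\le k}\Big(\frac{1-q_j/2}{1+q_j/2}\Big)^2\ge\frac12 .$$
Choose $\phi_k$ by the same fixed point argument, and set $\chi_k=\chi/\lambda_{\phi_k}$. The residuals on open windows are those of (D.1). On closed windows, $\tilde y_{t+1}$ is fair and the extra cost is nonnegative. The residual there is at least
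$$\text{price}(u)-1/10-q_k/4\ge\text{price}(u)-1/8 .$$

A time $s$ of scale $j$ requires more than $N_j/2$ actions $2$ in $[s-2N_j,s-N_j)$. For each $j$ these intervals are disjoint. From a clean window, the number of closed windows is therefore at most $2+\sum_j2/N_j\le3$ times the number of earlier actions $2$. Since $1/2-3/8>0$, the argument of Appendix D identifies the same unique greedy actions and gives a loss of at least $\theta\kappa$.

**Adding the larger scales.** Couple the observed processes with and without the larger scales, using the same exploration actions and the same uniform variables to generate observations. After $N_k+1$ consecutive times with no scale, their observations agree until a time of scale greater than $k$. Stretches of this length with no scale up to $k$ occur almost surely in the stationary past.

Fix a finite time interval, in which any policy may be used after time $0$. For large $N_i$, a firing time of length $N_i$ in this interval requires a strict maximum of $\omega$, of radius $N_i/2$, at a specified point of the stationary past. By stationarity, each such maximum has probability at most $2/N_i$.

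Consequently, as $N_{k+1}\to\infty$, the $N_k$-window model converges to the one without larger scales. So do the expected discounted costs of the two continuations compared in Appendix D. The convergence is uniform over all later choices. The greedy actions on clean windows are strict minimizers, so they are unchanged for large $N_{k+1}$. Choosing the lengths inductively gives
$$R_{N_k}(1-N_k^{-2})\ge\theta\kappa/2\qquad\text{for every }k. \qquad ∎$$

## References

[1] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

[2] N. Berger, C. Hoffman, and V. Sidoravicius. Non-uniqueness for specifications in $\ell^{2+\epsilon}$. *Ergodic Theory and Dynamical Systems*, 38, 2018.

[3] M. Bramson and S. Kalikow. Nonuniqueness in $g$-functions. *Israel Journal of Mathematics*, 84, 1993.

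[4] X. Bressaud, R. Fernández, and A. Galves. Speed of $\bar d$-convergence for Markov approximations of chains with complete connections. A coupling approach. *Stochastic Processes and their Applications*, 83, 1999.

[5] Y. E. Demirci, A. D. Kara, and S. Yüksel. Average cost optimality of partially observed MDPs: Contraction of non-linear filters, optimal solutions and approximations. arXiv:2312.14111.

[6] Y. E. Demirci, A. D. Kara, and S. Yüksel. Refined bounds on near optimality finite window policies in POMDPs and their reinforcement learning. arXiv:2409.04351.

[7] S. Gallo, M. Lerasle, and D. Y. Takahashi. Markov approximations of chains of infinite order in the $\bar d$-metric. arXiv:1107.4353.

[8] N. Jiang, A. Kulesza, S. Singh, and R. Lewis. The dependence of effective planning horizon on model accuracy. *AAMAS*, 2015.

[9] A. Johansson and A. Öberg. Square summability of variations of $g$-functions and uniqueness of $g$-measures. *Mathematical Research Letters*, 10, 2003.

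[10] A. Johansson, A. Öberg, and M. Pollicott. Unique Bernoulli $g$-measures. *Journal of the European Mathematical Society*, 14, 2012.

[11] P. Jordan and M. Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024.

[12] A. D. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *Journal of Machine Learning Research*, 23, 2022.

[13] A. D. Kara and S. Yüksel. Convergence of finite memory Q-learning for POMDPs and near optimality of learned policies under filter stability. *Mathematics of Operations Research*, 48, 2023. Theorem numbers refer to arXiv:2103.12158.

[14] M. Maxwell and M. Woodroofe. Central limit theorems for additive functionals of Markov chains. *Annals of Probability*, 28, 2000.

[15] M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. *Annals of Probability*, 33, 2005.

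[16] S. P. Singh, T. Jaakkola, and M. I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. *ICML*, 1994.

[17] M. Zurek and Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*, 2024.
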